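# Sharpness & Shift-Aware Contrastive Learning without an Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-supervised learning trains a feature extractor without labels and then evaluates it with a linear classifier. Tran et al. bound the loss of the best such classifier by a sharpness-aware InfoNCE loss and a shift between ideal and practical positive pairs. Their bound, once a missing constant is restored, stays above a positive floor even for perfect features. So do the later bounds that use the mean classifier at a fixed scale. We remove this floor. Our bound is explicit, holds for every number of negatives and every temperature, and vanishes at the ideal InfoNCE optimum when the classes are balanced. We also improve the dependence on the number $T$ of parameters from $T/\sqrt N$ to $\sqrt{T/N}$, and to $T/N$ for balanced classes and fixed loss hyperparameters. Finally, we prove lower bounds and determine the exact leading constant in the worst-case conversion from excess InfoNCE loss and shift to downstream loss.

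## 1. Introduction

Contrastive learning (CLR) is a standard way to learn features from unlabeled data. In SimCLR [2], the InfoNCE loss pulls an anchor toward an augmented copy of itself and pushes it away from $K$ negative examples. In a second phase, a linear classifier is trained on the frozen features.

Tran et al. [1] connect the two phases. With $N$ training tuples, $T$ parameters and total weight $\beta$ on the negatives, their main result (Theorem 5) has the form

$$
\mathcal L^{\rm sup}(\theta)\le \max_{\|\theta'-\theta\|<\rho}\mathcal L^{\rm un}_{\mathcal S}(\theta')-\log\beta+\mathcal L_{\rm shift}+\tilde O\Big(\frac T{\sqrt N}\Big)+O\Big(\frac1{\sqrt K}+\frac1\beta\Big).\tag{1}
$$

This statement needs a correction. For $M$ balanced classes, a constant feature extractor has supervised loss $\log M$, InfoNCE loss $\log(1+\beta)$ and no shift. Hence $\log M$ must be added on the right. The term is lost in [1] when the class probabilities are dropped from a logarithm.

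A more serious limitation survives the correction. The proof goes through the *mean classifier*, whose weights are the class means. At temperature $\tau$, its average logit margin is at most $M/((M-1)\tau)$. By Jensen's inequality, its loss is at least

$$
\log\big(1+(M-1)e^{-M/((M-1)\tau)}\big).\tag{2}
$$

For $\tau=0.5$, this floor is $0.68$ nats with 10 classes and $2.65$ nats with 100 classes. Yet the best linear classifier has loss zero at the ideal InfoNCE optimum. More data, more negatives and flatter minima do not close this gap.

In this paper, we bound the best linear classifier by the *excess* InfoNCE loss. Our contributions are as follows.

- We prove an explicit sharpness & shift-aware bound for all class probabilities, all $K\ge1$ and all $\beta,\tau>0$ (Theorem 4). For balanced classes it has no floor. For $\beta\le K$, a limiting case recovers the corrected form of (1) with smaller remainders.
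- We show that, for balanced classes, the worst downstream loss near the optimum is $(1+o(1))\frac{M-1}{2M}h\log\frac1h$, where $h$ is an explicit linear combination of excess loss and shift (Theorem 6). We also give upper and lower bounds with universal constants (Theorem 5).
- For imbalanced classes, we bound the downstream loss by that of the ideal InfoNCE minimizer plus a vanishing term (Theorem 7).

## 2. Related Works

### 2.1. Self-Supervised Learning

Arora et al. [3] bounded a supervised loss by a contrastive loss. The dependence on $K$ was improved in [4, 5, 6], and augmentations were treated in [7, 8, 9]. These works use the mean classifier at a fixed scale, so their cross-entropy guarantees have floors like (2).

The closest recent bound is due to Wang et al. [10], whose internal discrepancy is essentially the shift of [1]. They control a supervised loss induced by InfoNCE. After subtracting a collision term, they also control the classification error. Both bounds remain positive at the InfoNCE optimum at every fixed temperature.

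Another line of work describes exact minimizers. Awasthi et al. [11] showed that they are regular simplices for balanced classes. Nguyen et al. [12] characterized the imbalanced case through a convex program and showed that rare classes can merge.

Some excess-loss guarantees are also known. Robinson et al. [13] bounded a nearest-neighbor error by the excess of a limiting hardest-negative loss. Li et al. [14] proved a calibration inequality for retrieval, and Lin and Mei [15] developed guarantees through approximate sufficiency. We are not aware of an earlier vanishing bound on the cross-entropy of the best linear classifier for normalized InfoNCE at fixed $K$ and $\tau$.

### 2.2. Flat Minima

Foret et al. [16] motivated sharpness-aware minimization with a Gaussian PAC-Bayes argument, which [1] adapted to InfoNCE. We use their argument together with Maurer's bound [17] and the standard passage from a variance inequality to a fast rate [18]. The part specific to our setting is the variance inequality.

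## 3. Problem Formulation and Notions

There are $M\ge2$ classes with probabilities $\pi_c>0$ and distributions $p_c$. They are *balanced* if all $\pi_c=1/M$. We draw $y\sim\pi$, an anchor $x\sim p_y$, a positive $x^+$, and independent negatives $x_1^-,\dots,x_K^-\sim\sum_c\pi_cp_c$.

Under the *ideal* distribution, $x^+$ is an independent draw from $p_y$. Under the *practical* distribution, it is a random augmentation of $x$. Our upper bounds allow any conditional law of $x^+$ given $(x,y)$.

As in the proofs of [1], the feature extractor $f=f_\theta$, $\theta\in\mathbb R^T$, takes values in a unit sphere. Put

$$a=1/\tau,\qquad b=\beta/K,\qquad p=\min_c\pi_c .$$

The InfoNCE loss of a tuple is

$$
\ell=\log\Big(1+b\sum_{k=1}^Ke^{a f(x)\cdot(f(x_k^-)-f(x^+))}\Big)\in[0,L],\qquad L=2a+\log(1+\beta).
$$

The usual choice is $\beta=K$. We write $\mathcal L^{\rm un}(\theta)=\mathbb E\ell$, and $\mathcal L^{\rm un}_{\mathcal S}(\theta)$ for the average over a sample $\mathcal S$ of $N\ge8$ independent tuples. The sharpness-aware loss and the supervised loss are

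$$
\widehat{\mathcal L}_\rho(\theta)=\sup_{\|\theta'-\theta\|<\rho}\mathcal L^{\rm un}_{\mathcal S}(\theta'),\qquad
\mathcal L^{\rm sup}(\theta)=\inf_W\mathbb E\Big[\log\sum_ce^{a(W_c-W_y)\cdot f(x)}\Big].
$$

As in [1], $W$ is unconstrained.

**Shift.** Let $\mu_c=\mathbb E_{p_c}f$ and $\mu=\sum_c\pi_c\mu_c$. Define the within-class variance, the misalignment and the *signed shift* by

$$
V=\mathbb E\|f(x)-\mu_y\|^2,\qquad D=1-\mathbb E[f(x)\cdot f(x^+)],\qquad \Delta(\theta)=V-D.
$$

Since $\Delta(\theta)=\mathbb E[f(x)\cdot(f(x^+)-\mu_y)]$, we have

$$
|\Delta(\theta)|/\tau\le\mathcal L_{\rm shift}:=\tau^{-1}\,\mathbb E\big\|\mu_y-\mathbb E[f(x^+)\mid x,y]\big\|.
$$

This is the version of the shift stated in the appendix of [1]. Both shifts vanish for the ideal distribution.

**Constants.** Fix $m>0$. Let $B\sim{\rm Bin}(K,p)$ and $B'\sim{\rm Bin}(K-1,p)$, and put

$$
Z=1+bB+b(K-B)e^{-m},\qquad Z'=1+bB'+b(K-1-B')e^{-m}.
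$$

The following constants do not depend on $\theta$ and are computed from binomial sums:

$$
\alpha=\mathbb E\frac{\beta}{Z'+b},\qquad \omega=\mathbb E\frac{\beta e^{-m}}{Z'+be^{-m}},\qquad \kappa=p(\alpha-\omega),\qquad w=\kappa+\omega=\mathbb E\Big[1-\frac1Z\Big],
$$

$$
g=\frac{\alpha\log(\alpha/\omega)}{\alpha-\omega}-1,\qquad \Lambda=\mathbb E\log Z+\big((1-p)m-a\big)\omega .
$$

We have $\alpha>\omega>0$, so $\kappa,g>0$. Our bounds use the increasing function

$$
\Psi(E)=E+\frac Eg\Big(1+\log_+\frac{Mg}{E}\Big),\qquad\Psi(0)=0 .
$$

In statements restricted to balanced classes, we always take $m=aM/(M-1)$ and write $\mathcal L^*=\Lambda=\mathbb E\log Z$. This is the ideal InfoNCE loss of the features $f(x)=u_y$, where $u_1,\dots,u_M$ are unit vectors with $u_c\cdot u_{c'}=-1/(M-1)$ for $c\neq c'$. Such features exist when the classes have disjoint supports and the feature dimension is at least $M-1$.

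## 4. Sharpness & Shift-Aware Bounds without a Floor

We first treat the ideal distribution and then the practical one. We then examine optimality and class imbalance. All proofs are in the Appendix.

### 4.1. Theory Development for the Ideal Distribution

**Theorem 1.** *For the ideal distribution and every $m>0$, we have $\mathcal L^{\rm un}(\theta)\ge\Lambda$ and*

$$
\mathcal L^{\rm sup}(\theta)\le\Psi\Big(\frac{\mathcal L^{\rm un}(\theta)-\Lambda}{\kappa}\Big).
$$

For balanced classes, an excess loss $\varepsilon=\mathcal L^{\rm un}(\theta)-\mathcal L^*$ therefore gives downstream loss $O(\varepsilon\log(1/\varepsilon))$ as $\varepsilon\to0$, even with one negative. For example, take $M=10$, $\tau=0.5$ and $\beta=K\to\infty$. Then $\kappa\approx0.451$ and $g\approx1.49$. An excess of $0.01$ gives $\mathcal L^{\rm sup}\le0.14$, compared with the floor $0.68$.

To bring in sharpness, let $\sigma=\rho/(\sqrt T+\sqrt{\log N})$ and $Q_\theta=\mathcal N(\theta,\sigma^2I)$. We use the perturbation condition of [1, 16], at this single value of $\sigma$:

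$$
\mathcal L^{\rm un}(\theta)\le\mathbb E_{\theta'\sim Q_\theta}\mathcal L^{\rm un}(\theta').\tag{P}
$$

Define

$$
c_\theta=\frac T2\log\Big(1+\frac{\|\theta\|^2}{T\sigma^2}\Big),\qquad \mathcal C=c_\theta+\frac12+2\log(2c_\theta+3)+\log\frac{6\sqrt N}\delta,
$$

$$
U_N=\frac{L(1+\sqrt{\mathcal C/2})}{\sqrt N},\qquad
U_N'=\frac{4(1+\beta)(2+L)\,\mathcal C}{N}+\frac{L\big(2+\sqrt{2\log(3/\delta)}\big)}{\sqrt N}.
$$

**Theorem 2.** *For the ideal distribution, with probability at least $1-\delta$, every $\theta$ satisfying (P) obeys*

$$
\mathcal L^{\rm sup}(\theta)\le\Psi\big((\widehat{\mathcal L}_\rho(\theta)-\Lambda+U_N)/\kappa\big)\quad\text{for all }m>0.
$$

*For balanced classes, it also obeys $\mathcal L^{\rm sup}(\theta)\le\Psi\big((2(\widehat{\mathcal L}_\rho(\theta)-\mathcal L^*)+U'_N)/\kappa\big)$.*

The complexity term in (1) is $c_\theta/\sqrt N$. Here it is of order $\sqrt{c_\theta/N}$ in $U_N$ and $c_\theta/N$ in $U_N'$, for fixed $\beta$ and $\tau$.

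### 4.2. Theory Development for the Practical Distribution

The shift now enters the argument of $\Psi$. It keeps its sign and is not divided by $\kappa$.

**Theorem 3.** *For every distribution of positives and every $m>0$,*

$$
\mathcal E(\theta):=\frac{\mathcal L^{\rm un}(\theta)-\Lambda}{\kappa}+\frac{\Delta(\theta)}\tau\ge0
\qquad\text{and}\qquad
\mathcal L^{\rm sup}(\theta)\le\Psi(\mathcal E(\theta)).
$$

Our main theorem combines this inequality with sharpness.

**Theorem 4.** *Fix any distribution of positives. With probability at least $1-\delta$, the following hold for every $\theta$ satisfying (P).*

*(a) For every $m>0$,*

$$
\mathcal L^{\rm sup}(\theta)\le\Psi\left(\frac{\widehat{\mathcal L}_\rho(\theta)-\Lambda+U_N}{\kappa}+\frac{\Delta(\theta)}{\tau}\right).
$$

*(b) For balanced classes,*

$$
\mathcal L^{\rm sup}(\theta)\le\Psi\left(\frac{2(\widehat{\mathcal L}_\rho(\theta)-\mathcal L^*)+U'_N}{\kappa}+\frac{\Delta(\theta)+\mathbb E_{\theta'\sim Q_\theta}\Delta(\theta')}{\tau}\right).
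$$

Letting $m\to\infty$ in (a) recovers the corrected form of (1). For $\beta\le K$, it gives

$$
\mathcal L^{\rm sup}(\theta)\le\widehat{\mathcal L}_\rho(\theta)-\log(\beta p)+\mathcal L_{\rm shift}+U_N+\frac{\log M}{\beta p}.\tag{3}
$$

There is no $K^{-1/2}$ term, and the last remainder does not depend on $\tau$. The corresponding remainders in [1] are exponential in $1/\tau$.

### 4.3. Optimality

For $\varepsilon,\Delta\ge0$, let $\Phi(\varepsilon,\Delta)$ be the supremum of $\mathcal L^{\rm sup}$ subject to $\mathcal L^{\rm un}-\mathcal L^*\le\varepsilon$ and signed shift at most $\Delta$. The supremum is over all balanced $M$-class problems, distributions of positives, and unit-norm features of any dimension. Thus $\Phi$ is the best possible guarantee from these two constraints. Put

$$
h=\Delta+\frac{\tau\varepsilon}{w},\qquad
\Gamma=(1+\tau^2)\Big(1+\frac MK+Me^{-1/\tau}\Big),\qquad
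\mathcal H=h\Big(\frac1\tau+\log\Big(e+\frac Mh\Big)\Big),
$$

with $\mathcal H=0$ if $h=0$.

**Theorem 5.** *Let $\beta=K$. There are universal constants $c,C>0$ such that*

$$
c\min\{1,\mathcal H\}\le\Phi(\varepsilon,\Delta)\le C(\Gamma\varepsilon+\mathcal H).
$$

*Moreover, $\Phi(\varepsilon,\Delta)\ge c\min\{1,\Gamma\varepsilon+\mathcal H\}$ if $\tau\le1/\log M$, or if $M\ge4$ and $\Gamma\varepsilon\ge C/M$.*

In particular, using few negatives amplifies the excess loss by $M/K$, but it does not amplify the shift. Near the optimum, the leading constant can be found exactly.

**Theorem 6.** *Fix any $M,K,\beta,\tau$. As $h\downarrow0$,*

$$
\Phi(\varepsilon,\Delta)=(1+o(1))\,\frac{M-1}{2M}\,h\log\frac1h .
$$

Hence the logarithm in $\Psi$ cannot be removed.

### 4.4. Imbalanced Classes

Theorems 1–3 and 4(a) cover imbalanced classes, but their bounds need not vanish there. Indeed, InfoNCE minimizers can merge rare classes [12]. The appropriate target is the downstream loss of the ideal minimizer.

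For independent $y,y_1,\dots,y_K\sim\pi$, let

$$
\mathcal G(A)=\mathbb E\log\Big(1+b\sum_ke^{a(A_{yy_k}-A_{yy})}\Big).
$$

As in [11, 12], let $A^*$ minimize $\mathcal G$ over positive semidefinite matrices with unit diagonal. Put $c$ and $c'$ in the same *block* if $A^*_{cc'}=1$. Let $H_\pi$ be the conditional entropy of $y$ given its block.

**Theorem 7.** *The quantity $E=\mathcal L^{\rm un}(\theta)-\mathcal G(A^*)+\mathcal L_{\rm shift}$ is nonnegative, and*

$$
\mathcal L^{\rm sup}(\theta)\le H_\pi+C_1E\log(e+1/E),
$$

*where $C_1$ depends only on $\pi,K,\beta,\tau$. Features that are constant on classes and have Gram matrix $A^*$ have supervised loss exactly $H_\pi$.*

## 5. Conclusions

The excess InfoNCE loss and the shift control the best linear classifier without the floor of the mean classifier. For balanced classes, the worst-case conversion is determined to leading order near the optimum, for every $K$ and $\tau$.

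As in [1], the shift depends on the labels and the finite-sample bounds require (P). We do not claim that the sample-size terms are optimal. We also do not show that the term $\Gamma\varepsilon$ is necessary outside the two regimes in Theorem 5.

# Appendix

## A. Proofs

Write $s_c=f(x)\cdot\mu_c$ and $s_{\max}=\max_cs_c$. Then $s_{\max}\le1$ and $\mathbb Es_y=1-V$. Taking $W_c=\tau\lambda\mu_c$ gives, for every $\lambda\ge0$,

$$
\mathcal L^{\rm sup}\le\mathbb E\Big[\log\sum_ce^{\lambda s_c}-\lambda s_y\Big].\tag{4}
$$

Let $\zeta(z)=z\log z$ and $\xi=\omega/(\alpha-\omega)$, and define

$$
j(z)=z\zeta(1+\xi)+(1-z)\zeta(\xi)-\zeta(z+\xi),\qquad 0\le z\le1.
$$

This function is concave and vanishes at $0$ and $1$. Its derivative at $0$ is $(1+\xi)\log(1+1/\xi)-1=g$. Hence $0\le j(z)\le gz$.

### A.1. Two Lemmas

**Lemma A.** *For every probability vector $\nu=\nu(x)$ on the classes,*

$$
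\kappa\,\mathcal E(\theta)\ge a\omega(D+\|\mu\|^2)+\kappa\,\mathbb E\Big[a(\nu\cdot s-s_y)+\sum_cj(\nu_c)\Big].
$$

*Proof.* Condition on $(x,y,x^+)$, and let $\mathbf y=(y_1,\dots,y_K)$ be the labels of the negatives. Put $l_0=af(x)\cdot f(x^+)$ and $b_0=1$. For $k\ge1$, put $l_k=as_{y_k}$ and $b_k=b$. Jensen's inequality given $\mathbf y$ yields

$$\mathbb E\ell\ge\mathbb E\log\sum_{k=0}^Kb_ke^{l_k}-l_0.$$

**First step: a random index.** Given $\mathbf y$, draw independent marks $\chi_k\sim{\rm Bernoulli}(q_{y_k})$, where $q_c=p\nu_c/\pi_c\le1$. Averaged over $\mathbf y$, the marks are independent ${\rm Bernoulli}(p)$ variables. Form $Z$ with $B=\sum_k\chi_k$. Draw an index $I$ that equals $0$ with probability $1/Z$ and equals $k\ge1$ with probability $be^{-m(1-\chi_k)}/Z$. By the definitions of $\alpha$ and $\omega$,

$$
\begin{aligned}
\mathbb P(I\ge1,\ y_I=c,\ \chi_I=1)&=\pi_cq_c\alpha,\\
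\mathbb P(I\ge1,\ y_I=c,\ \chi_I=0)&=\pi_c(1-q_c)\omega.
\end{aligned}\tag{5}
$$

These sum to $\omega\pi_c+\kappa\nu_c$. Therefore

$$\mathbb El_I-l_0=a\omega f(x)\cdot\mu+a\kappa\,\nu\cdot s-wl_0.$$

Apply the Gibbs variational inequality to the law of $I$ given $\mathbf y$. Writing $H$ for entropy and $\mathrm{MI}$ for mutual information, we get

$$
\begin{aligned}
\mathbb E\log\sum_kb_ke^{l_k}&\ge\mathbb E[l_I+\log b_I]+H(I\mid\mathbf y)\\
&=\mathbb El_I+\mathbb E\log Z+m(1-p)\omega+\mathrm{MI}(I;\chi\mid\mathbf y).
\end{aligned}
$$

The equality uses $H(I\mid\mathbf y)=H(I\mid\chi)+\mathrm{MI}(I;\chi\mid\mathbf y)$ and the explicit law of $I$ given $\chi$.

**Second step: the information term.** This term is the expected divergence of the law of $\chi$ given $(I,\mathbf y)$ from its law given $\mathbf y$. Discard the event $I=0$. On $I\ge1$, keep only the coordinate $\chi_I$, which cannot increase the divergence. Then use convexity of the divergence on each event $\{I\ge1,y_I=c\}$. With $S_c=q_c\alpha+(1-q_c)\omega$ and $\rm kl$ the Bernoulli divergence, (5) gives

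$$
\begin{aligned}
\mathrm{MI}(I;\chi\mid\mathbf y)&\ge\sum_c\pi_cS_c\,{\rm kl}\big(q_c\alpha/S_c\,\big\|\,q_c\big)\\
&=\sum_c\pi_c\big[q_c\zeta(\alpha)+(1-q_c)\zeta(\omega)-\zeta(S_c)\big]\\
&=(\alpha-\omega)\sum_c\pi_cj(q_c)\ \ge\ \kappa\sum_cj(\nu_c).
\end{aligned}
$$

The last step uses $j(q_c)\ge(p/\pi_c)j(\nu_c)$, which follows from concavity and $j(0)=0$.

**Last step.** Average over $(x,y,x^+)$. We have $\mathbb E f(x)\cdot\mu=\|\mu\|^2$ and

$$w\,\mathbb El_0=a\omega(1-D)+a\kappa(\mathbb Es_y+\Delta(\theta)).$$

Substituting the definitions of $\Lambda$ and $\mathcal E$ proves the lemma. ∎

The next lemma compares entropy before and after a noisy channel, in the spirit of [19]. Its integration step is a classical argument for the mean life of a series system [20].

**Lemma B.** *For $0<z\le1$,*

$$z\log\frac1z\le\Big(1+\frac{1+\log(1/z)}g\Big)j(z).$$

*Proof.* Assume $z<1$. As a function of $\xi$, the quantity $j(z)$ has second derivative $z(1-z)/(\xi(\xi+1)(\xi+z))$. Both $j(z)$ and its first derivative in $\xi$ vanish as $\xi\to\infty$. Integrating twice and substituting $r=1/(e^t-1)$ gives

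$$
\frac{j(z)}{z(1-z)}=\int_\xi^\infty\frac{(r-\xi)\,dr}{r(r+1)(r+z)}=\int_0^\infty F_1(t)F_2(t)\,dt,
$$

where $F_1(t)=(1-\xi(e^t-1))_+$ and $F_2(t)=(1+z(e^t-1))^{-1}$. Direct integration gives

$$\int_0^\infty F_1=g,\qquad J:=\int_0^\infty F_2=\frac{\log(1/z)}{1-z}\le1+\log\frac1z.$$

Each $F_i$ is log-concave with $F_i(0)=1$, so $F_i(t+t')\le F_i(t)F_i(t')$. The tails $\bar F_i(t)=\int_t^\infty F_i$ thus satisfy $\bar F_1\le gF_1$ and $\bar F_2\le JF_2$. It follows that

$$
gJ=\int_0^\infty(F_1\bar F_2+F_2\bar F_1)\le(J+g)\int_0^\infty F_1F_2 .
$$

Multiply by $z(1-z)/g$ and use the bound on $J$. ∎

### A.2. Proof of Theorems 1 and 3

Taking $\nu$ to be a point mass at a largest score in Lemma A shows that $\mathcal E\ge0$.

Fix $t\ge0$ and put $r=1+t/g$. Lemma B and $0\le j(z)\le gz$ give

$$
z\log(1/z)-rj(z)\le z\big(1+\log(1/z)-t\big)_+\le e^{-t}.
$$

Hence $H(\nu)\le r\sum_cj(\nu_c)+Me^{-t}$ for every $\nu$. Take $\lambda=ra$ and $\nu={\rm softmax}(\lambda s)$. By (4) and Lemma A,

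$$
\mathcal L^{\rm sup}\le\mathbb E[\lambda(\nu\cdot s-s_y)+H(\nu)]\le(1+t/g)\,\mathcal E+Me^{-t}.
$$

Choose $t=\log_+(Mg/\mathcal E)$, or let $t\to\infty$ if $\mathcal E=0$. This proves Theorem 3. Theorem 1 is the case of zero shift. ∎

### A.3. An Identity for Balanced Classes

For a labeled tuple, form $Z$ with $B=\#\{k:y_k=y\}$. Define the weights and deviations

$$
\begin{aligned}
v_0&=1/Z,& \phi_0&=f(x)\cdot f(x^+)-1,\\
v_k&=be^{-m\mathbf 1[y_k\ne y]}/Z,& \phi_k&=f(x)\cdot f(x_k^-)-u_y\cdot u_{y_k}.
\end{aligned}
$$

Let $v'$ be the probability vector with $v'_k\propto v_ke^{a\phi_k}$. Substitution gives

$$
\ell=\log Z+a\sum_{k\ge1}v_k(\phi_k-\phi_0)+R,\tag{6}
$$

where

$$R=\log\sum_{k\ge0}v_ke^{a\phi_k}-a\sum_{k\ge0}v_k\phi_k={\rm KL}(v\|v')\ge0.$$

As in (5), the expected weight on negatives of class $c$ is $\omega\pi_c+\kappa\mathbf 1[c=y]$. Therefore

$$\varepsilon(\theta):=\mathcal L^{\rm un}(\theta)-\mathcal L^*=a(wD-\kappa V+\omega\|\mu\|^2)+\mathbb ER.$$

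With $h(\theta)=\Delta(\theta)+\tau\varepsilon(\theta)/w$, this can be written in two ways:

$$
\kappa\mathcal E(\theta)=a\omega(D+\|\mu\|^2)+\mathbb ER,\qquad
aw\,h(\theta)=a\omega(V+\|\mu\|^2)+\mathbb ER.\tag{7}
$$

Since $|\phi_k|\le2$, tilting $v$ by $e^{ta\phi}$ with $0\le t\le1$ leaves each weight at least $e^{-4a}v_k$. Taylor's formula gives

$$
R\ge\tfrac12a^2e^{-4a}\,{\rm Var}_v(\phi).\tag{8}
$$

Finally, apply Lemma A with a point mass at a largest score and add $a\omega\Delta(\theta)$ to both sides. This yields $wh(\theta)\ge\omega V+\kappa\mathbb E(s_{\max}-s_y)$. Since $V\ge\mathbb E(s_{\max}-s_y)$,

$$
\mathbb E(s_{\max}-s_y)\le h(\theta).\tag{9}
$$

### A.4. Proof of Theorems 2 and 4, and of (3)

**The prior.** Let $P=\sum_{i\ge0}P_i/((i+1)(i+2))$, where $P_i=\mathcal N(0,\sigma^2e^{i/T}I)$. For $i=\lceil2c_\theta\rceil$,

$$
{\rm KL}(Q_\theta\|P_i)=\tfrac12\big(Te^{(2c_\theta-i)/T}-T+i\big)\le c_\theta+\tfrac12 .
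$$

Hence ${\rm KL}(Q_\theta\|P)+\log(6\sqrt N/\delta)\le\mathcal C$. Gaussian concentration gives $Q_\theta(\|\theta'-\theta\|\ge\rho)\le N^{-1/2}$, so

$$
\mathbb E_{Q_\theta}\mathcal L^{\rm un}_{\mathcal S}\le\widehat{\mathcal L}_\rho(\theta)+L/\sqrt N.\tag{10}
$$

**Part (a).** Maurer's theorem [17] applies to $[0,1]$-valued losses with $N\ge8$. It states that, with probability at least $1-\delta'$, every $Q$ satisfies

$$
{\rm kl}(\text{empirical risk of }Q\,\|\,\text{risk of }Q)\le\frac{{\rm KL}(Q\|P)+\log(2\sqrt N/\delta')}{N}.
$$

Apply it to $\ell/L$ with $\delta'=\delta/3$. Pinsker's inequality, (10) and (P) give $\mathcal L^{\rm un}(\theta)\le\widehat{\mathcal L}_\rho(\theta)+U_N$. Now use Theorem 3 and the monotonicity of $\Psi$.

**Part (b).** Fix a parameter $\theta'$ and let $X=\ell-\log Z=\log(v_0/v_0')$, so that $|X|\le L$. Every summand of

$$R=\sum_kv_k\big(v'_k/v_k-1-\log(v'_k/v_k)\big)$$

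is nonnegative, and $v_0\ge1/(1+\beta)$. Using $e^{-X}-1+X\ge X^2/(2+|X|)$, we obtain $X^2\le B_0R$ with $B_0=(1+\beta)(2+L)$. By (7),

$$\mathbb EX^2\le B_0\big(\varepsilon(\theta')+a\kappa\Delta(\theta')\big).$$

Take $t=1/(2B_0)$. Since $e^z\le1+z+z^2$ for $z\le1$,

$$
\log\mathbb Ee^{-tX}\le-\tfrac t2\big(\varepsilon(\theta')-a\kappa\Delta(\theta')\big).
$$

Use independence of the $N$ tuples, integrate over $P$, and apply Markov's inequality and the Donsker–Varadhan inequality. With probability at least $1-\delta/3$, every $Q$ then satisfies

$$
\mathbb E_Q[\varepsilon-a\kappa\Delta]\le2\Big(\mathbb E_Q\mathcal L^{\rm un}_{\mathcal S}-\frac1N\sum_{i=1}^N\log Z_i\Big)+\frac{4B_0}{N}\Big({\rm KL}(Q\|P)+\log\frac3\delta\Big).
$$

The variables $Z_i$ do not depend on the parameter. By Hoeffding's inequality, with probability at least $1-\delta/3$,

$$\frac1N\sum_i\log Z_i\ge\mathcal L^*-L\sqrt{\log(3/\delta)/(2N)}.$$

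Together with (10) and (P), this gives

$$\varepsilon(\theta)\le2(\widehat{\mathcal L}_\rho(\theta)-\mathcal L^*)+U_N'+a\kappa\,\mathbb E_{Q_\theta}\Delta.$$

Theorem 3 proves (b). A union bound covers the three events, and Theorem 2 is the case of zero shift.

**Inequality (3).** As $m\to\infty$, we have $g\to\infty$, $\Lambda\to\mathbb E\log(1+bB)$ and $\kappa\to\kappa_\infty=1-\mathbb E(1+bB)^{-1}$. Part (a) gives

$$\kappa_\infty\mathcal L^{\rm sup}\le\widehat{\mathcal L}_\rho+U_N-\mathbb E\log(1+bB)+\mathcal L_{\rm shift}.$$

For $b\le1$, we have $1-\kappa_\infty\le b^{-1}\mathbb E(1+B)^{-1}\le1/(\beta p)$. Jensen's inequality then gives $\mathbb E\log(1+bB)\ge\log(\beta p)$. Finally, add $(1-\kappa_\infty)\mathcal L^{\rm sup}\le\log M/(\beta p)$. ∎

### A.5. Proof of Theorem 5

In this subsection, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

**Sizes of the constants.** We have $b=1$ and $a\le m\le2a$. Put $Y=K\,\mathbb E[1/Z']\ge1$ and $G=1+M/K+Me^{-m}$. The bounds

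$$Z'\ge\max\{1+B',Ke^{-m}\},\qquad \mathbb E\frac1{1+B'}\le\min\Big\{1,\frac1{Kp}\Big\},\qquad \mathbb EZ'\le KpG$$

show that $pY\asymp1/G$. Both $\alpha$ and $e^m\omega$ lie in $[Y/2,Y]$. Moreover,

$$
\alpha-\omega=K(1-e^{-m})\,\mathbb E\frac{Z'}{(Z'+1)(Z'+e^{-m})}
$$

lies between $\frac12(e^m-1)\omega$ and $(e^m-1)\omega$. In particular, $\alpha/\omega\ge e^{m/2}$.

We also have $1+Me^{-m}\asymp1+Me^{-a}$. Indeed, $m-a\le1$ if $a\le\log M$, and otherwise both sides lie in $[1,2]$. Since $z/(1-e^{-z})\ge1+z/2$, we have $g\ge\frac12\log(\alpha/\omega)$. Altogether,

$$
\Gamma\asymp(1+\tau^2)G,\quad \kappa\Gamma\asymp1+\tau,\quad w\asymp\frac{1+Me^{-m}}G,\quad g\ge\frac a4,\quad\omega\ge\frac{e^{-m}}2.\tag{11}
$$

**Upper bound.** The case $h=0$ follows from Theorem 3, so let $h>0$. Write $\mathcal B=\Gamma\varepsilon+\mathcal H$. Every admissible feature extractor has $h(\theta)\le h$ and, by (11), $(1+\tau)\mathcal E\lesssim\mathcal B$. Set

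$$
n=\lceil e^{8a}\rceil,\qquad r=2\Big(1+\frac{1+\log n}g\Big)\lesssim1+\tau,\qquad\lambda=ra+8\log(e+M/h).
$$

Let $d_c=s_{\max}-s_c$ and $\mathcal J=\{c:d_c\le1/8\}$. Let $\mathcal J'$ consist of the $\min\{n,|\mathcal J|\}$ classes with the smallest gaps $d_c$. By (4) and (9),

$$
\mathcal L^{\rm sup}\le\lambda h+Me^{-\lambda/8}+\mathbb E\log\sum_{c\in\mathcal J'}e^{-rad_c}+\mathbb E\log_+\frac{|\mathcal J|}n.\tag{12}
$$

The first two terms are $\lesssim\mathcal H$.

For the third term, take $\nu_c\propto e^{-rad_c}$ on $\mathcal J'$ and zero elsewhere. On $\mathcal J'$, we have $\log(1/\nu_c)\le\log n+ra/8$. Lemma B and $g\ge a/4$ give $H(\nu)\le r\sum_cj(\nu_c)$. Thus

$$
\log\sum_{c\in\mathcal J'}e^{-rad_c}=H(\nu)-ra\,\nu\cdot d\le r\Big[\sum_cj(\nu_c)+a(\nu\cdot s-s_y)\Big].
$$

By Lemma A, its expectation is at most $r\mathcal E\lesssim\mathcal B$.

The fourth term vanishes unless $M>n$. In that case $pe^m\le1$, so $w\le3\omega$, and (7) gives $V\le3h$. By Markov's inequality, the event $s_y\le5/8$ contributes at most $\min\{1,8h\}\log M\lesssim\mathcal H$. Outside this event, every $c\in\mathcal J\setminus\{y\}$ has $s_c\ge1/2$, so

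$$
\log_+\frac{|\mathcal J|}n\le\frac{|\mathcal J|-1}n\le\frac4n\sum_c(s_c-u_y\cdot u_c)^2.
$$

By Jensen's inequality, the right side has expectation at most $4M\,\mathbb E\phi_1^2/n$.

Given $(x,y,x^+)$, the variables $\phi_1,\dots,\phi_K$ are i.i.d. with mean $f(x)\cdot\mu$ and some variance $\varsigma^2$. Since $v_k\ge e^{-m}/(K+1)$,

$$
\mathbb E\,{\rm Var}_v(\phi)\ge\frac{e^{-m}}{(K+1)^2}\sum_{0\le k<l\le K}\mathbb E(\phi_k-\phi_l)^2\ge\frac{e^{-m}}4\,\mathbb E\varsigma^2 .
$$

Now (7), (8) and (11) give

$$\mathbb E\phi_1^2\le\mathbb E\varsigma^2+\|\mu\|^2\le10\,\tau^2e^{6a}\kappa\mathcal E.$$

The remaining contribution to (12) is therefore at most $40\tau^2Me^{-2a}\kappa\mathcal E\le40\Gamma\kappa\mathcal E\lesssim\mathcal B$.

**Lower bounds.** Each construction has finitely many types of inputs. Place the types on disjoint cubes, and let the augmentation translate them to new cubes. Using one extra feature coordinate, we can make $f(x)\cdot f(x^+)=1-D$ identically, for any prescribed $D\in[0,1]$. We use throughout that $\mathcal L^{\rm sup}\ge H(y\mid f(x))$.

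*Construction 1: misplaced points.* Let $\hat y=y$ with probability $1-\eta$, and otherwise let $\hat y$ be uniform on the other classes. Put $f(x)=u_{\hat y}$. Since $\hat y$ is uniform, the InfoNCE loss is $\mathbb E\log(1+e^{aD}(Z-1))$. Also, $\mu_c=(1-\eta M/(M-1))u_c$. Hence, for every $\beta$,

$$
\mathcal L^{\rm un}-\mathcal L^*\le w(e^{aD}-1),\qquad V\le\frac{2M\eta}{M-1},\qquad\mathcal L^{\rm sup}\ge\eta\log\frac{M-1}\eta.\tag{13}
$$

For $\eta\le1/4$, the last quantity is at least $\psi(\eta)/2$, where $\psi(\eta)=\eta\log(2M/\eta)$ is increasing.

By monotonicity of $\Phi$, we may shrink $(\varepsilon,\Delta)$ and assume $\mathcal H\le1$. Take $D=\tau\varepsilon/(2w)$ and $h'=\Delta+D\in[h/2,h]$. Then $aD\le1/2$, so $w(e^{aD}-1)\le\varepsilon$. With $\eta=h'/4$, we have $V-D\le\Delta$. Thus

$$\Phi\ge\psi(h'/4)/2\gtrsim h\log(e+M/h).$$

If $\psi(h'/4)\ge ah'/4$, this already proves $\Phi\gtrsim\mathcal H$.

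*Construction 2: a small cap.* Otherwise, choose $\eta\in(h'/4,1/4]$ with $\psi(\eta)=ah'/4$. This is possible because $ah'\le1$. Put $\gamma=h'/(4\eta)<1$, so that $e^{-a\gamma}=\eta/(2M)$. Draw $\hat y$ as above and an independent $\iota\sim{\rm Bernoulli}(\eta)$. For orthonormal vectors $o$ and $o_{c,\iota}$, set

$$f(x)=\sqrt{1-\gamma}\,o+\sqrt\gamma\,o_{\hat y,\iota}.$$

Then $V\le4\eta\gamma=h'$ and $\mathcal L^{\rm sup}\ge\psi(\eta)/2=ah'/8$.

Let $B$ count the negatives that share the anchor's $\hat y$. Given $B$, on average at most $(1-\eta)B$ of them also share its $\iota$. Since $\mathcal L^*\ge\mathbb E\log(1+B)$ and $\log z\le z-1$,

$$
\mathcal L^{\rm un}-\mathcal L^*\le\mathbb E\,\frac{e^{aD}\big((1-\eta)B+Kp\eta/2\big)-B}{1+B}\le(e^{aD}-1)\,\mathbb E\frac B{1+B}\le\varepsilon .
$$

Here we used

$$\frac{Kp}2\,\mathbb E\frac1{1+B}\le Kp\,\mathbb E\frac1{2+B'}=\mathbb E\frac B{1+B}\le w.$$

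Constructions 1 and 2 prove $\Phi\gtrsim\min\{1,\mathcal H\}$. If $\tau\le1/\log M$, then (11) gives $\Gamma\varepsilon\asymp\varepsilon/w\le\mathcal H$, which settles that regime.

*Construction 3: merged classes.* Let $M\ge4$ and $2\le k\le M/2$. Take a centered regular simplex $z_1,\dots,z_k$, orthogonal to all $u_c$, with $\|z_i\|^2=M/(2(M-1))$. For $i\le k$, map both classes $2i-1$ and $2i$ to the unit vector $(u_{2i-1}+u_{2i})/2+z_i$. Map every other class $c$ to $u_c$, and take $D=0$. Then $V=0$, $\mu=0$ and $\mathcal L^{\rm sup}\ge(2k/M)\log2$.

For an anchor in a merged class, $a\phi$ equals $m$ on its partner class and $-m/(2(k-1))$ on the $2(k-1)$ other merged classes. All remaining deviations vanish. Each wrong class has expected weight $p\omega$. By (7) and $R\le\sum_lv_l(e^{a\phi_l}-1-a\phi_l)$,

$$
\mathcal L^{\rm un}-\mathcal L^*\le\frac{2k}M\,p\omega\Big(e^m-1-m+\frac{m^2}4\Big)\lesssim\frac kM\cdot\frac{\min\{1,m^2\}}G .
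$$

The excess is thus at most $C_0k/(M\Gamma)$ for a universal $C_0$. If $\Gamma\varepsilon\ge2C_0/M$, choose $k=\lfloor\min\{M/2,\ M\Gamma\varepsilon/C_0\}\rfloor$. This gives $\Phi\gtrsim\min\{1,\Gamma\varepsilon\}$. ∎

### A.6. Proof of Theorem 6

**Lower bound.** In (13), choose $D$ with $w(e^{aD}-1)=\varepsilon$, and take $\eta=(\Delta+D)(M-1)/(2M)$. The construction is admissible and $\Delta+D=(1-o(1))h$. The last inequality in (13) gives the claim.

**Upper bound.** Fix $\vartheta\in(0,1/4)$. Implicit constants now depend only on $M,K,\beta,\tau,\vartheta$. Consider any admissible feature extractor.

**First step: the means are close to a simplex.** By (7), the quantities $V$, $\|\mu\|^2$ and $\mathbb ER$ are $O(h)$. Since $v_0$ and $v_1$ are bounded below, (8) gives $\mathbb E(\phi_1-\phi_0)^2=O(h)$.

The event $y_1=y$ has probability $p$ and is independent of $(x,y,x^+)$. Also, $\mathbb E[\phi_1^2\mid y_1=y]\le2V$. Hence $\mathbb E\phi_0^2=O(h)$, and then $\mathbb E\phi_1^2=O(h)$. It follows that

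$$D=O(\sqrt h),\qquad\mu_c\cdot\mu_{c'}=u_c\cdot u_{c'}+O(\sqrt h).$$

Put $d=M/(M-1)-3\vartheta$. For small $h$, the event $\|f(x)-\mu_y\|\le\vartheta$ forces $s_y-s_c\ge d$ for all $c\ne y$. Its complement has probability $O(h)$. Taking $\lambda=\log(1/h)/d$ in (4) yields

$$
\mathcal L^{\rm sup}\le\frac{\log(1/h)}d\,\mathbb E(s_{\max}-s_y)+O(h).\tag{14}
$$

**Second step: relabeling.** Label every input by $\hat y=\arg\max_cs_c$, with ties broken in a fixed way. Let $\hat\pi_c$, $\hat\mu_c$ and $\hat V$ be the class probabilities, means and within-class variance for these labels. The first step gives $\hat\pi_c=p+O(h)$. Since means minimize squared error,

$$
\hat V\le\mathbb E\|f(x)-\mu_{\hat y}\|^2=V-2\,\mathbb E(s_{\max}-s_y)+\sum_c(\hat\pi_c-p)(\|\mu_c\|^2-1).\tag{15}
$$

The last sum is $O(h^2)$. In particular, $\hat V=O(h)$.

Identity (6) is algebraic, so it holds with the new labels on the anchor and the negatives. Let $F(q),w(q),\kappa(q),\omega(q)$ denote $\mathbb E\log Z,w,\kappa,\omega$ with $p$ replaced by $q$ and $m$ unchanged. These are polynomials in $q$. Put $D_c=\mathbb E[-\phi_0\mid\hat y=c]$. Dropping $R\ge0$, we get

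$$
\begin{aligned}
\mathcal L^{\rm un}\ge\sum_c\hat\pi_c\Big\{&F(\hat\pi_c)+a\,w(\hat\pi_c)D_c-a\,\kappa(\hat\pi_c)(1-\|\hat\mu_c\|^2)\\
&+a\,\omega(\hat\pi_c)\Big(\hat\mu_c\cdot\mu-\frac{M\hat\pi_c-1}{M-1}\Big)\Big\}.
\end{aligned}
$$

Since $\sum_c(\hat\pi_c-p)=0$, we have

$$\sum_c\hat\pi_cF(\hat\pi_c)=\mathcal L^*+O(h^2),\qquad \sum_c\hat\pi_c(M\hat\pi_c-1)=O(h^2).$$

The factors multiplying $w(\hat\pi_c)$, $\kappa(\hat\pi_c)$ and $\omega(\hat\pi_c)$ are $O(\sqrt h)$. Replacing these coefficients by $w,\kappa,\omega$ therefore costs $O(h^{3/2})$. Using $\sum_c\hat\pi_c\hat\mu_c\cdot\mu=\|\mu\|^2\ge0$ and $\kappa\le w$, we obtain

$$\tau\varepsilon\ge w(D-\hat V)-O(h^{3/2}).$$

**Last step.** Together with $\Delta\ge V-D$ and (15), this gives

$$
h\ge V-\hat V-O(h^{3/2})\ge2\,\mathbb E(s_{\max}-s_y)-O(h^{3/2}).
$$

Insert this in (14), let $h\to0$, and then let $\vartheta\to0$. ∎

### A.7. Proof of Theorem 7

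Constants here depend only on $\pi,K,\beta,\tau$. Let $A_{cc'}=\mu_c\cdot\mu_{c'}$. Apply Jensen's inequality given all labels. Replacing $\mathbb E[f(x)\cdot f(x^+)\mid y]$ by $A_{yy}$ then costs at most $\mathcal L_{\rm shift}$ on average. Thus

$$\mathcal L^{\rm un}+\mathcal L_{\rm shift}\ge\mathcal G(A).$$

Let $A'$ be $A$ with its diagonal raised to one. It is positive semidefinite. On matrices with entries in $[-1,1]$, each derivative $\partial\mathcal G/\partial A_{cc}$ is bounded above by a negative constant. Hence $\mathcal G(A)\ge\mathcal G(A')+c_1V$ for some $c_1>0$.

In a direction $X$ with zero diagonal, the second derivative of $\mathcal G$ is $a^2$ times the expected variance of $(0,X_{yy_1},\dots,X_{yy_K})$ under softmax weights. These weights are bounded below, so the derivative is at least a positive constant times $\|X\|_F^2$. Optimality of $A^*$ now gives, for some $c_2>0$,

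$$
E\ge c_1V+c_2\|A'-A^*\|_F^2\ge0 .
$$

Since $\mathcal L^{\rm sup}\le\log M$, it suffices to treat small $E$. Choose $\vartheta\in(0,1/4]$ such that $A^*_{cc'}\le1-4\vartheta$ for classes in different blocks. For small $E$, the event $\|f(x)-\mu_y\|\le\vartheta$ forces $s_c\le1-2\vartheta$ outside the block of $y$. Its complement has probability at most $V/\vartheta^2$.

Let $\bar\pi_c$ be the probability of $c$ given its block. For $\lambda\ge\log(1/p)$, use the logits $\lambda_cs_c$, where $\lambda_c=\lambda+\log\bar\pi_c\in[0,\lambda]$. Within any block, $\sum_ce^{\lambda_cs_c}\le e^\lambda$. Also,

$$\lambda-\lambda_ys_y\le-\log\bar\pi_y+\lambda(1-s_y).$$

Therefore

$$
\mathcal L^{\rm sup}\le H_\pi+\lambda V+Me^{-2\vartheta\lambda}+V\vartheta^{-2}\log M .
$$

Take $\lambda=\log(1/p)+\log(e+1/E)/(2\vartheta)$, or let $\lambda\to\infty$ if $E=0$. This proves the inequality.

Finally, class-constant features with Gram matrix $A^*$ have $E=0$ under ideal positives, so their supervised loss is at most $H_\pi$. They depend only on the block, so it is also at least $H_\pi$. ∎
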